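# A Short Proof of Robust Feature Learning for Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi-Hosseini, Javanmard and Erdogdu proved that, once standard feature learning has found the hidden directions of a multi-index model, a two-layer ReLU network can be made almost optimally robust to $\ell_2$ attacks using a dimension-free number of further samples. We give a short, self-contained proof of this theorem and of the projection theorem behind it. The projection theorem is one application of Jensen's inequality. For the learning theorem, we treat the square root of the adversarial risk as a seminorm and show that a network with random output signs is small in that seminorm. This one estimate controls both generalization and the error due to finite width. The proof uses no covering numbers, chaining or spherical harmonics, and imports no approximation theorem. It handles both feature learning oracles of the original paper together, and improves the exponents for the sample size, width and oracle accuracy.

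## 1 Introduction

When a response depends on only $k$ directions of a $d$-dimensional input, a neural network can first find those directions and then solve a $k$-dimensional problem. Mousavi-Hosseini, Javanmard and Erdogdu [MJE24] showed that this remains true when an adversary perturbs the input. Their Theorem 1 says that the hidden directions suffice for optimal robust prediction. Their learning guarantee, Theorem 4 and its variant Theorem 5, says that adversarial training of the second layer approaches this optimum with a sample size and width independent of $d$.

The proof of the learning guarantee is long. Its generalization half passes through Maurey sparsification, covering numbers, chaining and Rademacher complexity. Its approximation half starts from a theorem of Bach [Bac17] based on spherical harmonics, changes variables, truncates the biases, and then discretizes separately for each of two oracles. This leads us to ask:

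> *Is there a single elementary reason why the adversary's $d$ degrees of freedom cost neither samples nor neurons?*

There is. Against a network with random output signs, an adversary can do no more damage, up to a constant, than against a linear function (Lemma 5). We organize the proof as follows.

- Jensen's inequality reduces the optimal predictor to a function of $k$ variables (Section 3).
- By Lemma 5, Gaussian noise in the second layer barely changes the robust loss. One weight vector that generalizes badly therefore produces a set of such vectors with substantial Gaussian measure, and Markov's inequality makes this unlikely (Appendix B).
- Gaussian smoothing expresses the $k$-variate predictor, approximately, as the mean of a random neuron. Either oracle supplies independent neurons with which to estimate this mean, and Lemma 5 bounds the sampling error (Appendix C).

The assumptions and the algorithm are those of [MJE24]. Our Theorem 4 implies their Theorems 4 and 5, including the versions with explicit exponents in their Appendix B.2.

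### 1.1 Related Works

**Robustness and low-dimensional structure.** The closest work is [MJE24], and we know of no other proof of its results. We keep its conditional-mean predictor, its split into approximation and generalization errors, and its truncation of the loss. A related reduction for robust classification of data supported on a subspace is [DHHR20, Lemma A.2].

**Generalization by perturbing weights.** Adding Gaussian noise to the weights is the idea behind PAC-Bayes margin bounds [LS02, NBS18]. It was extended to adversarial losses in [XSL23], with bounds that grow with the width and the Euclidean norm of the input. Lemma 5 removes both dependences in our setting. Our lower bound on the measure of a shifted set comes from Talagrand's proof of the dual Sudakov inequality [LT91, Section 3.3]. Comparing square roots of risks is also an established device; see [ZDKS23].

**Approximation by random neurons.** Sampling from a Fourier representation goes back to [Bar93], and ReLU versions appear in [KB18, HSSV21]. Gaussian smoothing is used for this purpose in [JTX20], and the Radon transform in [OWSS20]. Our Lemma 7 is a direct computation in this tradition. Controlling reweighted random features by symmetrization and bounded differences follows [RR08].

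**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\tau$ for the uniform probability measure on $\mathbb S^{k-1}$, and $\sigma(t)=t\vee0$. Constants, including those in $\lesssim$ and $\mathcal O$, depend only on $k$ and the constants in Assumptions 2 and 3. The symbols $\tilde{\mathcal O},\tilde\Omega$ also hide polylogarithmic factors, none of which involves $d$.

## 2 Problem Setup: Adversarial Risk as a Seminorm

**Statistical model.** Let $(x,y)\sim\mathcal P$ take values in $\mathbb R^d\times\mathbb R$. Fix an attack budget $\varepsilon\ge0$, and put $\varepsilon_1=1\vee\varepsilon$. For a class $\mathcal F$ of predictors, define
$$\mathrm{AR}(f)=\mathbb E\sup_{\|\delta\|\le\varepsilon}(f(x+\delta)-y)^2,\qquad \mathrm{AR}^*=\min_{f\in\mathcal F}\mathrm{AR}(f),$$
where the minimum is taken to be finite and attained. The hidden directions are the orthonormal rows of $U\in\mathbb R^{k\times d}$. Let $x_\parallel=Ux$, let $x_\perp$ collect the coordinates of $x$ in the orthogonal complement, and write $f(x)=f(x_\parallel,x_\perp)$.

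The learner is a network
$$f_a(x)=\sum_{j=1}^Na_j\,\sigma(\langle w_j,x\rangle+b_j),\qquad\|w_j\|=1.$$

**Two seminorms.** Let $\mathcal P_n$ be the empirical law of $n$ independent samples from $\mathcal P$. For a function $F(x,y)$, set
$$[F](x,y)=\sup_{\|\delta\|\le\varepsilon}|F(x+\delta,y)|,\qquad \|F\|_{\mathcal P}=\big\|[F]\big\|_{L^2(\mathcal P)},\qquad \|F\|_n=\big\|[F]\big\|_{L^2(\mathcal P_n)}.$$
All three satisfy the triangle inequality. The population and empirical adversarial risks are $\|f-y\|_{\mathcal P}^2$ and $\|f-y\|_n^2$.

## 3 Optimal Representations by Jensen's Inequality

The reduction to $k$ dimensions needs only the following form of the multi-index model.

**Assumption 1.** The pair $(x_\parallel,y)$ is independent of $x_\perp$.

**Theorem 1** ([MJE24, Theorem 1]). *Under Assumption 1, let $f$ minimize $\mathrm{AR}$ over $\mathcal F$, and let $h(z)=\mathbb E[f(x)\mid Ux=z]=\mathbb Ef(z,x_\perp)$. Then $\mathrm{AR}(h(U\cdot))\le\mathrm{AR}^*$, with equality if $h(U\cdot)\in\mathcal F$.*

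**Proof.** Let $u$ range over the ball of radius $\varepsilon$ in $\mathbb R^k$. By Jensen's inequality,
$$\mathrm{AR}(h(U\cdot))=\mathbb E_{x_\parallel,y}\sup_u\big(\mathbb E_{x_\perp}f(x_\parallel+u,x_\perp)-y\big)^2\le\mathbb E_{x_\parallel,y}\mathbb E_{x_\perp}\sup_u\big(f(x_\parallel+u,x_\perp)-y\big)^2 .$$
By independence, the right side is the risk of $f$ against the attacks $\delta=U^\top u$, so it is at most $\mathrm{AR}^*$. Its finiteness also shows that, almost surely, all the means on the left exist. The equality case follows from the definition of $\mathrm{AR}^*$. ∎

## 4 Learning Procedure and Improved Guarantees

The first layer comes from one of two oracles introduced in [MJE24]. Each takes an accuracy $\zeta\in(0,1)$ and returns unit vectors $w_1,\dots,w_N$.

**Definition 2 ($\alpha$-DFL).** For every $v\in\mathbb S^{k-1}$, the set $S_v=\{j:\langle w_j,U^\top v\rangle\ge1-\zeta\}$ has at least $\alpha\zeta^{(k-1)/2}N$ elements.

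**Definition 3 ($(\alpha,\beta)$-SFL).** There is a set $S$ of at least $\alpha N$ indices on which $\|w_j-U^\top Uw_j\|^2\le\zeta$. Given $S$, the directions $Uw_j/\|Uw_j\|$, $j\in S$, are i.i.d. with a law $\mu\ge\beta\tau$.

For a DFL oracle, we set $\beta=1$ throughout.

**Algorithm 1** ([MJE24]).

1. Obtain $w_1,\dots,w_N$ from the oracle.
2. Independently draw $b_1,\dots,b_N$ i.i.d. from $\mathrm{Unif}(-r_b,r_b)$.
3. Using $n$ fresh samples, return a minimizer $\hat a$ of $\|f_a-y\|_n^2$ over $\Theta=\{a:\|a\|\le r_a/\sqrt N\}$.

Two regularity conditions are needed, for constants $p\ge1$ and $L$.

**Assumption 2.** The input $x$ is centered with subGaussian norm $\mathcal O(1)$, and $\|y\|_{L^m}\lesssim m^{p/2}$ for all $m\ge1$.

**Assumption 3.** For all $f\in\mathcal F$ and $z,z'\in\mathbb R^k$,
$$|f(z,x_\perp)-f(z',x_\perp)|\le L(x_\perp)\big(1+\|z/\varepsilon_1\|^{p-1}+\|z'/\varepsilon_1\|^{p-1}\big)\|z-z'\|,$$
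where $\mathbb EL(x_\perp)\le L$.

**Theorem 4.** *Suppose Assumptions 1–3 hold. For a tolerance $\eta\in(0,1]$, put $\tilde\eta=\eta\wedge(\eta^2/\mathrm{AR}^*)$ and $K=\varepsilon_1/\sqrt{\tilde\eta}$. Run Algorithm 1 with either oracle and with the radii $r_a=\tilde{\mathcal O}(K^k/(\beta\sqrt\alpha))$ and $r_b=\tilde{\mathcal O}(\varepsilon_1)$ specified in Appendix A.2. If*
$$n\ge\tilde\Omega\Big(\frac{K^{4k+4}}{\alpha^2\beta^4}\Big),\qquad N\ge\tilde\Omega\Big(\frac{K^{2k+2}}{\alpha\beta^2}\Big),\qquad\zeta\le\tilde{\mathcal O}\Big(\frac{\beta^2}{K^{2k+2}}\Big),$$
*then $\mathrm{AR}(f_{\hat a})\le\mathrm{AR}^*+\eta$ with probability at least $1-2/n$.*

**Remark.** The total sample size is $n$ plus that of the oracle. Taking $\eta\le1$ loses nothing. If $\eta\ge\mathbb Ey^2$, then $r_a=0$ suffices. If $1<\eta<\mathbb Ey^2$, then replacing $\eta$ by $1$ changes only constants.

The table compares Theorem 4 with the explicit bounds in [MJE24, Appendix B.2], omitting logarithms.

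| | [MJE24], DFL | [MJE24], SFL | Theorem 4 |
|---|---|---|---|
| $r_a$ | $K^{k+1+1/k}/\alpha$ | $K^{k+1+1/k}/(\alpha\beta)$ | $K^k/(\beta\sqrt\alpha)$ |
| $r_b$ | $\varepsilon_1K^{1+1/k}$ | $\varepsilon_1K^{1+1/k}$ | $\varepsilon_1$ |
| $n$ | $\varepsilon_1^4K^{4k+8+8/k}/(\alpha^4\eta^2)$ | $\varepsilon_1^4K^{4k+8+8/k}/(\alpha^4\beta^4\eta^2)$ | $K^{4k+4}/(\alpha^2\beta^4)$ |
| $N$ | $K^{k+3+2/k}/(\alpha\zeta^{(k-1)/2})$ | $K^{2k+6+4/k}/(\alpha\beta^2)$ | $K^{2k+2}/(\alpha\beta^2)$ |
| $1/\zeta$ | $K^{2k+4+2/k}$ | $K^{2k+4+2/k}/\beta^2$ | $K^{2k+2}/\beta^2$ |

We have $K\ge1$, $\beta\le1$ and $\alpha\lesssim1$ (see Lemma 8), so the last column is the smallest in every row, up to constants. Only the DFL width needs a check. For $k=1$ it is $K^6/\alpha$, against our $K^4/\alpha$. For $k\ge2$, their condition on $\zeta$ makes it at least $K^{2k+5}/\alpha$.

## 5 Conclusion

The robust learning guarantee of [MJE24] follows from Jensen's inequality, Gaussian smoothing, and one estimate for random signs used twice. We have not treated the separate refinements for polynomial classes in [MJE24, Section 4.1]. Two questions remain.

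- What are the optimal exponents of $K$ in Theorem 4?
- Can the minimization in Algorithm 1, assumed exact here as in [MJE24], be replaced by a provably efficient gradient method?

## A Details of Section 4

We use four textbook inequalities [LT91, BLM13]. Throughout, the $\xi_j$ are independent uniform signs.

- **Contraction** [LT91, Theorem 4.12]. If $Q\subset\mathbb R^N$ is bounded and each $\phi_j$ is 1-Lipschitz with $\phi_j(0)=0$, then $\mathbb E\sup_{t\in Q}|\sum_j\xi_j\phi_j(t_j)|^2\le4\,\mathbb E\sup_{t\in Q}|\sum_j\xi_jt_j|^2$.
- **Symmetrization.** For independent $X_j$ and a seminorm, $\mathbb E\|\sum_j(X_j-\mathbb EX_j)\|\le2\,\mathbb E\|\sum_j\xi_jX_j\|$.
- **Bernstein.** The average of $n$ i.i.d. variables in $[0,R]$ with mean $A$ deviates from $A$ by more than $u$ with probability at most $2\exp(-nu^2/(2RA+2Ru/3))$.
- **McDiarmid.** If $Z$ is a function of independent variables, and changing the $j$th moves $Z$ by at most $d_j$, then $Z\le\mathbb EZ+(\sum_jd_j^2\log n)^{1/2}$ with probability at least $1-1/n$.

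### A.1 Networks with Random Signs

**Lemma 5.** *For any unit vectors $w_j$, any $a,b\in\mathbb R^N$ and any $x\in\mathbb R^d$,*
$$\mathbb E_\xi\sup_{\|\delta\|\le\varepsilon}\Big|\sum_j\xi_ja_j\sigma(\langle w_j,x+\delta\rangle+b_j)\Big|^2\le8\sum_ja_j^2\big(\langle w_j,x\rangle^2+b_j^2+\varepsilon^2\big).$$

**Proof.** We may assume $a_j\ge0$. Put $\theta_j=a_j(\langle w_j,x\rangle+b_j)$ and $\phi_j(t)=\sigma(\theta_j+t)-\sigma(\theta_j)$. The sum equals
$$\sum_j\xi_j\sigma(\theta_j)+\sum_j\xi_j\phi_j(a_j\langle w_j,\delta\rangle).$$
The first term has second moment at most $\sum_j\theta_j^2$. By contraction, the expected squared supremum of the second is at most
$$4\,\mathbb E\sup_{\|\delta\|\le\varepsilon}\Big\langle\sum_j\xi_ja_jw_j,\delta\Big\rangle^2=4\varepsilon^2\|a\|^2.$$
Conclude using $(s+t)^2\le2s^2+2t^2$. ∎

### A.2 Proof of Theorem 4

For a resolution $M\ge3$ and sufficiently large constants $C_1,C_2,C_3$, chosen in that order, set
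$$r_b=C_1\varepsilon_1\sqrt{\log M},\qquad\Lambda=C_2(\log M)^{(p-1)/2},\qquad r_a=\frac{C_3\Lambda M^k}{\beta\sqrt\alpha}.\tag{1}$$
Let $G=\sup_{a\in\Theta}\big|\|f_a-y\|_{\mathcal P}-\|f_a-y\|_n\big|$. By the definition of $\hat a$,
$$\|f_{\hat a}-y\|_{\mathcal P}\le\min_{a\in\Theta}\|f_a-y\|_{\mathcal P}+2G.$$
Proposition 6 below bounds $G$, and Proposition 9 bounds the minimum. Together they give, with probability at least $1-2/n$,
$$\sqrt{\mathrm{AR}(f_{\hat a})}-\sqrt{\mathrm{AR}^*}\lesssim\Lambda r_b\bigg[\frac1M+\frac{M^k}\beta\bigg(\sqrt\zeta+\sqrt{\frac{\log n}{\alpha N}}+\frac{(\log n)^{p/2}}{\sqrt\alpha\,n^{1/4}}\bigg)\bigg].$$
The bracket is at most $4/M$ when
$$\frac n{(\log n)^{2p}}\ge\frac{M^{4k+4}}{\alpha^2\beta^4},\qquad N\ge\frac{M^{2k+2}\log n}{\alpha\beta^2},\qquad\zeta\le\frac{\beta^2}{M^{2k+2}}.\tag{2}$$
Take $M=CK\log^{p/2}(3K)$ with $C$ large, so that (2) is the hypothesis of the theorem with its logarithms written out. Since $\Lambda r_b\lesssim\varepsilon_1(\log M)^{p/2}$, the difference of square roots is then at most $\sqrt{\tilde\eta}/3$. Squaring gives
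$$\mathrm{AR}(f_{\hat a})\le\mathrm{AR}^*+\tfrac23\sqrt{\tilde\eta\,\mathrm{AR}^*}+\tfrac19\tilde\eta\le\mathrm{AR}^*+\eta.\qquad∎$$

## B Generalization Analysis

The fresh sample is independent of the first layer, so here we fix arbitrary unit vectors $w_j$ and biases $|b_j|\le r_b$.

**Proposition 6.** *Suppose Assumption 2 holds, $r_a\ge1$, $r_b\ge\varepsilon_1$ and $n\ge3$. With probability at least $1-1/n$,*
$$G\lesssim r_ar_b(\log n)^{p/2}n^{-1/4}.$$

**Proof.** *Truncation.* Define
$$V^2=\frac1N\sum_j\langle w_j,x\rangle^2+r_b^2+\varepsilon^2,\qquad Y=|y|+2r_aV.$$
By Cauchy–Schwarz, $[f_a-y]\le Y$ for all $a\in\Theta$. Put $m=3\log n$, $T=e\|Y\|_{L^m}$ and $t=3Tn^{-1/4}$. Assumption 2 and Minkowski's inequality give $T\lesssim r_ar_b(\log n)^{p/2}$. Markov's inequality gives $\mathbb P(Y>T)\le n^{-3}$, and likewise
$$\mathbb E\big[Y^2\mathbf 1\{Y>T\}\big]\le T^{2-m}\,\mathbb EY^m=T^2n^{-3}\le t^2.$$

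For every $a\in\mathbb R^N$, let
$$\ell_a=[f_a-y]\wedge T,\qquad\Delta(a)=\big|\|\ell_a\|_{L^2(\mathcal P)}-\|\ell_a\|_{L^2(\mathcal P_n)}\big|.$$
The event $E$ that $Y\le T$ at all sample points has probability at least $1-n^{-2}$. On $E$ we have $G\le t+\sup_\Theta\Delta$. It remains to bound this supremum by $3t$.

*One weight vector.* Fix $a\in\mathbb R^N$, and let $A$ and $\hat A$ be the population and empirical means of $\ell_a^2\in[0,T^2]$. If $\Delta(a)>t$, then $|A-\hat A|>u:=t\,(t\vee\sqrt A)$. Both $A$ and $u$ are at most $u^2/t^2$, so Bernstein's inequality gives
$$\mathbb P(\Delta(a)>t)\le2e^{-3nt^2/(8T^2)}\le2e^{-3\sqrt n}.\tag{3}$$

*All weight vectors.* Let $g\sim\nu=\mathcal N(0,s^2I_N)$, where $s=tr_a/(4T\sqrt N)$. The law of $g$ is invariant under sign changes, so Lemma 5 gives, pointwise,
$$\mathbb E_g[f_g]^2\le8s^2NV^2\le\frac{t^2Y^2}{8T^2}.$$
On $E$, both $\mathbb E_g\|f_g\|_{\mathcal P}^2$ and $\mathbb E_g\|f_g\|_n^2$ are therefore at most $t^2/8$. Hence the symmetric set
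$$B=\{g:\|f_g\|_{\mathcal P}\le t,\ \|f_g\|_n\le t\}$$
has $\nu(B)\ge1/2$. For $a\in\Theta$, its symmetry yields
$$\nu(a+B)=e^{-\|a\|^2/(2s^2)}\int_B\cosh\frac{\langle a,g\rangle}{s^2}\,d\nu(g)\ge\tfrac12e^{-8T^2/t^2}\ge\tfrac12e^{-\sqrt n}.$$

Suppose $E$ holds and $\Delta(a)>3t$ for some $a\in\Theta$. Since $|\ell_{a+g}-\ell_a|\le[f_g]$, we have $\Delta>t$ throughout $a+B$, and so $\nu\{\Delta>t\}\ge\frac12e^{-\sqrt n}$. But $\nu$ does not depend on the sample, so (3) and Fubini's theorem give $\mathbb E\,\nu\{\Delta>t\}\le2e^{-3\sqrt n}$. By Markov's inequality,
$$\mathbb P(G>4t)\le n^{-2}+4e^{-2\sqrt n}\le1/n.\qquad∎$$

## C Approximation Analysis

We first approximate a Lipschitz function by the mean of a random neuron. We then show that either oracle lets us estimate this mean by an independent sum.

### C.1 Approximating Lipschitz Functions at Infinite Width

**Lemma 7.** *Let $h$ be $\Lambda$-Lipschitz on the ball of radius $r$ in $\mathbb R^k$, with $|h(0)|\le\Lambda r$, and let $M\ge1$. There is a measurable function $c$, with $|c|\lesssim\Lambda M^k$, such that*
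$$\bar h(z)=\mathbb E_{v\sim\tau,\ b\sim\mathrm{Unif}(-r,r)}\big[c(v,b)\,\sigma(\langle v,z\rangle+b)\big]$$
*satisfies $|\bar h(z)-h(z)|\lesssim\Lambda r/M$ whenever $\|z\|\le r/2$.*

**Proof.** By rescaling, assume $\Lambda=1$ and $r=2$. Fix a smooth $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. The function $H(z)=h(z)\chi(\|z\|)$ is bounded and Lipschitz on $\mathbb R^k$, with constants $\mathcal O(1)$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^k$. Then $H_M=H*M^k\gamma(M\cdot)$ satisfies $|H_M-H|\lesssim1/M$. We represent $H_M$ exactly on the unit ball.

Fourier inversion in polar coordinates gives, for a constant $C_k$,
$$\gamma(z)=\int\kappa(\langle v,z\rangle)\,d\tau(v),\qquad\kappa(t)=C_k\int_{\mathbb R}|s|^{k-1}e^{-s^2/2}e^{ist}\,ds.$$
The function $\kappa$ is real, smooth and bounded. Moreover, $s|s|^{k-1}e^{-s^2/2}$ and its derivative lie in $L^2$. Plancherel's theorem gives $(1+|t|)\kappa'\in L^2$, and so $\kappa'\in L^1$ by Cauchy–Schwarz.

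Let $R_v(s)=\int_{v^\perp}H(sv+u)\,du$, read as $H(sv)$ when $k=1$. This function is supported in $[-2,2]$, and is bounded and Lipschitz with constants $\mathcal O(1)$. Substituting the formula for $\gamma$ into $H_M$ gives
$$H_M(z)=\int\psi_v(\langle v,z\rangle)\,d\tau(v),\qquad\psi_v=M^k\,R_v*\kappa(M\cdot).$$
We have $\psi_v'=M^kR_v*M\kappa'(M\cdot)$ and $\psi_v''=M^kR_v'*M\kappa'(M\cdot)$, where $\|M\kappa'(M\cdot)\|_{L^1}=\|\kappa'\|_{L^1}$. Thus $\psi_v$, $\psi_v'$ and $\psi_v''$ are all bounded by $\mathcal O(M^k)$.

Set $c(v,b)=4(\chi\psi_v)''(-b)$, so that $|c|\lesssim M^k$. Since $\chi\psi_v$ is supported in $(-2,2)$, Taylor's formula gives
$$\mathbb E_b\big[c(v,b)\sigma(t+b)\big]=\int_{-2}^2(\chi\psi_v)''(s)\,\sigma(t-s)\,ds=\chi(t)\psi_v(t).$$
For $\|z\|\le1$, take $t=\langle v,z\rangle$ and average over $v$ to obtain $\bar h(z)=H_M(z)$. ∎

### C.2 Sampling Directions from Either Oracle

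From now on, condition on the weights in the DFL case and on $S$ in the SFL case.

**Lemma 8.** *There are a deterministic probability vector $\pi\in\mathbb R^N$ and independent random directions $v_j\in\mathbb S^{k-1}$, defined when $\pi_j>0$ and independent of the biases, such that*
$$\pi_j\lesssim\frac1{\alpha N},\qquad\|w_j-U^\top v_j\|\le\sqrt{2\zeta},\qquad\mu:=\sum_j\pi_j\,\mathrm{Law}(v_j)\ge\beta\tau.$$
*In particular, $\|\pi\|^2\lesssim1/(\alpha N)$ and $\alpha\lesssim1$.*

**Proof.** The middle condition is equivalent to $\langle w_j,U^\top v_j\rangle\ge1-\zeta$. For SFL, take $\pi$ uniform on $S$ and $v_j=Uw_j/\|Uw_j\|$. Then $\langle w_j,U^\top v_j\rangle=\|Uw_j\|\ge\sqrt{1-\zeta}\ge1-\zeta$.

For DFL, draw $v\sim\tau$ and then an index $J$ uniformly from $S_v$. Let $\pi_j=\mathbb P(J=j)$. Independently for each $j$, draw $v_j$ from the law of $v$ given $J=j$. Then $j\in S_{v_j}$ and $\mu=\tau$. The set $\{v:j\in S_v\}$ has diameter at most $2\sqrt{2\zeta}$, and hence measure $\mathcal O(\zeta^{(k-1)/2})$. Therefore
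$$\pi_j\le\frac{\tau\{v:j\in S_v\}}{\alpha\zeta^{(k-1)/2}N}\lesssim\frac1{\alpha N}.\qquad∎$$

### C.3 Constructing the Second Layer

**Proposition 9.** *Suppose Assumptions 1–3 hold, $n\ge3$, and the radii are given by (1). With probability at least $1-1/n$, some $a\in\Theta$ satisfies*
$$\|f_a-y\|_{\mathcal P}-\sqrt{\mathrm{AR}^*}\lesssim\Lambda r_b\bigg[\frac1M+\frac{M^k}\beta\bigg(\sqrt\zeta+\sqrt{\frac{\log n}{\alpha N}}\bigg)\bigg].$$

**Proof.** *The target.* Take $h$ from Theorem 1 if $\mathrm{AR}^*<\mathbb Ey^2$, and take $h=0$ otherwise. In both cases,
$$\|h(U\cdot)-y\|_{\mathcal P}^2\le\mathrm{AR}^*\wedge\mathbb Ey^2.\tag{4}$$
By averaging over $x_\perp$, the function $h$ satisfies the inequality in Assumption 3 with constant $L$. By (4), $\mathbb E|h(Ux)|\lesssim1$, and so
$$|h(0)|\le\mathbb E|h(Ux)|+\mathbb E|h(Ux)-h(0)|\lesssim1.$$
Lemma 7 therefore applies with $r=r_b$ and $\Lambda$ as in (1). Let $c$ and $\bar h$ be the resulting functions.

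Put $F=(\bar h-h)(U\cdot)$. If $\|Ux\|\le r_b/4$, every attack keeps $\|U(x+\delta)\|\le r_b/2$, so $[F]\lesssim\Lambda r_b/M$. For large $C_1$, subGaussianity bounds the probability of the opposite event by $M^{-4(k+1)}$. The bound on $c$ and the growth of $h$ give $[F]\lesssim\Lambda M^kr_b(1+\|Ux\|)^p$ everywhere. Applying Cauchy–Schwarz on that event, we get
$$\|\bar h(U\cdot)-h(U\cdot)\|_{\mathcal P}\lesssim\frac{\Lambda r_b}M+\Lambda M^kr_b\,M^{-(k+1)}\lesssim\frac{\Lambda r_b}M.\tag{5}$$

*The weights.* With the notation of Lemma 8, define
$$a_j=\pi_j\frac{d\tau}{d\mu}(v_j)\,c(v_j,b_j),\qquad X_j(x)=a_j\,\sigma(\langle U^\top v_j,x\rangle+b_j),$$
both being zero when $\pi_j=0$. The $X_j$ are independent, and $\sum_j\mathbb EX_j=\bar h(U\cdot)$ by the definition of $\mu$. Since $d\tau/d\mu\le1/\beta$, we have $|a_j|\le D\pi_j$ with $D\lesssim\Lambda M^k/\beta$. Thus $\|a\|\lesssim D/\sqrt{\alpha N}$, so $a\in\Theta$ for large $C_3$.

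Assumption 2 gives $\|\langle w,\cdot\rangle\|_{\mathcal P}\lesssim\varepsilon_1\|w\|$ for every $w$. As $\sigma$ is 1-Lipschitz,
$$\Big\|f_a-\sum_jX_j\Big\|_{\mathcal P}\lesssim\varepsilon_1\sum_j|a_j|\,\|w_j-U^\top v_j\|\lesssim Dr_b\sqrt\zeta.\tag{6}$$

*The sampling error.* Let $Z=\|\sum_jX_j-\bar h(U\cdot)\|_{\mathcal P}$. Symmetrization, followed by Lemma 5 for the unit vectors $U^\top v_j$, gives
$$\mathbb EZ\le2\Big(\mathbb E\Big\|\sum_j\xi_jX_j\Big\|_{\mathcal P}^2\Big)^{1/2}\lesssim Dr_b\|\pi\|.$$
We always have $\|X_j\|_{\mathcal P}\lesssim Dr_b\pi_j$, so changing $(v_j,b_j)$ moves $Z$ by $\mathcal O(Dr_b\pi_j)$. By McDiarmid's inequality, with probability at least $1-1/n$,
$$Z\lesssim Dr_b\|\pi\|\sqrt{\log n}\lesssim Dr_b\sqrt{\frac{\log n}{\alpha N}}.\tag{7}$$
The triangle inequality and (4)–(7) complete the proof. ∎
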